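\documentclass[letterpaper,11pt]{article}

\usepackage{times}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bb}{\mathbf{b}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LW}{\mathrm{LW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\lpoa}{\mathrm{LPoA}}
\newcommand{\lpos}{\mathrm{LPoS}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\eq}{\mathrm{eq}}

\begin{document}

\title{\bf A note on the number of bids that greedy position mechanisms \\ need under budget constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We ask how many rankings are needed in order to allocate $n$ advertising positions to $n$ advertisers whose values and hard budgets are private and possibly correlated. We consider all greedy mechanisms that collect $r$ bids per advertiser and give each position to the top remaining advertiser in one of the $r$ resulting rankings. Using the liquid welfare of the realized assignment as the benchmark, we prove that the best possible liquid price of anarchy and stability is $\Theta(1+\log n/r)$ for worst-case click-through rates, and $\Theta(1+\min\{1,\beta\}^2\log n/r)$ when position $j$ has click-through rate $j^{-\beta}$. The lower bounds hold for all payment rules and all bidding strategies. The upper bounds are attained by randomized prior-free first price auctions, under a no-overbidding and no-overbudgeting assumption.
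\end{abstract}

\section{Introduction}
A search engine usually fills its advertising positions by sorting. Every advertiser is summarized by one number, and higher numbers receive positions with higher click-through rates. When the advertisers differ only in their value per click, nothing is lost in this way, since sorting by value is optimal. An advertiser with a budget, however, is described by two numbers, and it is not clear which of two such advertisers should come first.

The no-budget setting is well understood. Edelman {\em et al.}~\cite{EOS07} and Varian~\cite{V07} showed that the {\em generalized second price auction} (GSP) has efficient pure Nash equilibria, and Caragiannis {\em et al.}~\cite{CKK+15} proved that, without overbidding, its price of anarchy is constant even when the values are private and correlated. D\"utting {\em et al.}~\cite{DFP14} studied the {\em expressive generalized first price auction} (EGFP), which collects a separate bid for each position. The consequences of restricting the bids were examined by Abrams {\em et al.}~\cite{AGV07}, Milgrom~\cite{M10} and D\"utting {\em et al.}~\cite{DFP11}. Closest in spirit to our lower bounds, Benisch {\em et al.}~\cite{BSS08} showed that ranking by a single bid can be arbitrarily inefficient under incomplete information when advertisers disagree about which positions are desirable. In our setting, all advertisers prefer higher positions.

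With budgets, the standard benchmark is the {\em liquid welfare} of Dobzinski and Paes Leme~\cite{DPL14} (see also~\cite{ST13,AFGR17}). Voudouris~\cite{V18} considered pure equilibria under complete information, and gave a tight bound of $2$ on the liquid price of anarchy and stability of GSP, VCG (both without overbidding and overbudgeting) and EGFP. Recently, Kroll {\em et al.}~\cite{KST26} obtained constant liquid welfare guarantees for coarse correlated equilibria of several auctions with budgets, including $2.188$ for the generalized first price auction and $2.582$ for GSP, under the assumptions of their model. These results suggest that one bid per advertiser is about as good as $n$.

In the equilibria of~\cite{V18}, though, the bid of an advertiser may depend on the values and budgets of all her competitors. This leads to a question that, to the best of our knowledge, has not been asked. {\em If each advertiser knows only her own value and budget, can the advertisers be ranked well by any rule at all? If not, how many rankings are needed?} The question is about sorting and not about communication. A mechanism can always ask for the value and the budget and process them in some other way, as Ashlagi {\em et al.}~\cite{ABH+10} effectively do to reach envy-free outcomes. In algorithmic terms, a single ranking is a restricted kind of fixed priority algorithm~\cite{BNR03}.

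In Section~\ref{sec:prelim}, we define greedy mechanisms with $r$ bids; GSP and VCG have $r=1$, while EGFP has $r=n$. Types may be correlated, budgets are hard, and the value of a player is capped by her budget in every realized outcome. In Section~\ref{sec:results}, we prove that for worst-case click-through rates the best such mechanism loses a factor of $\Theta(1+\log n/r)$. Hence, $\Theta(\log n)$ bids are necessary and sufficient for a constant guarantee, and no constant bound for a mechanism that sorts scalar bids can extend to this setting. The loss is not an artifact of extreme click-through rates: for the rates $j^{-\beta}$, the tight bound is $\Theta(1+\min\{1,\beta\}^2\log n/r)$. The lower bounds hold even if the mechanism knows the prior and the players choose their strategies cooperatively. The upper bounds hold for all Bayes-Nash equilibria of randomized prior-free auctions, provided that no player risks paying more than her value or her budget. For one bid and $s$ positions that receive clicks, we also give explicit constants: the loss can be arbitrarily close to the harmonic number $H_s$, while a truthful mechanism that may withhold clicks loses at most $\lfloor\log s\rfloor+1$. We discuss some extensions in Section~\ref{sec:open}.

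\section{Preliminaries}\label{sec:prelim}
There are $n\geq 2$ players and $n$ positions with click-through rates (CTRs) $\alpha_1\geq\dots\geq\alpha_n\geq 0$, which are known to everybody. If exactly $s$ of the CTRs are positive, we say that there are $s$ {\em slots}. The {\em type} of player $i$ consists of her value per click $v_i\geq 0$ and her budget $c_i\geq 0$. If she gets position $j$ and pays $p$, her utility is $\alpha_jv_i-p$ when $p\leq c_i$, and $-\infty$ otherwise. Her {\em liquid value} for position $j$ is
$$w_i(j)=\min\{\alpha_jv_i,c_i\}.$$
It is immediate from the definition that, for $j\leq\ell$,
\begin{align}\label{eq:basic}
0\leq w_i(j)-w_i(\ell)\leq(\alpha_j-\alpha_\ell)v_i \qquad\text{and}\qquad \alpha_j\,w_i(\ell)\geq\alpha_\ell\,w_i(j).
\end{align}
The profile of types is drawn from a {\em prior} with finite support, which need not be a product distribution. Logarithms are in base $2$, and $H_s=\sum_{d=1}^s 1/d$.

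\subsection*{Greedy mechanisms with $r$ bids}
An {\em $r$-bid greedy mechanism} first draws and announces a random {\em seed}, independently of the types. Then, each player $i$ submits a vector $\bb_i=(b_{i,1},\dots,b_{i,r})$ of non-negative bids. For $a\in[r]$, {\em ranking $a$} orders the players by non-increasing $a$-th bid, with ties broken by an order of the players that is fixed before the bidding. The positions are filled from top to bottom. For each position, the mechanism selects one of the rankings and gives the position to the first player in it who is still unassigned. Both this selection and the payments may depend arbitrarily on the seed and on all bids. We denote the position of player $i$ by $\sigma_i$.

\subsection*{The no-over assumption}
A bid vector is {\em admissible} for player $i$ if, whatever the others bid, her payment is at most her liquid value for the position she gets. The {\em no-over assumption} is that players only use admissible bids. It adapts the no-overbidding and no-overbudgeting assumption of~\cite{V18} to players who cannot foresee their position. Our lower bounds hold with or without it.

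\subsection*{The game}
Each player observes her own type and the seed, and a {\em strategy} maps these to a distribution over her bid vectors. A strategy profile is a {\em Bayes-Nash equilibrium} (or, simply, equilibrium) if no player can increase her expected utility by changing her strategy. So that statements about equilibria are not vacuous, we let money be discrete. A game $\calG(M)$ induced by a mechanism $M$ is specified by a prior and a currency unit $\delta>0$, which is at most one sixth of the smallest positive liquid value in the support of the prior; the players use admissible bids that are integer multiples of $\delta$. The unit serves only to guarantee the existence of equilibria. With real bids, our lower bounds are unchanged, and our upper bounds hold for every equilibrium that exists.

\subsection*{Liquid welfare, price of anarchy and price of stability}
The {\em liquid welfare} of an assignment is $\LW=\sum_iw_i(\sigma_i)$, and $\OPT$ is the maximum liquid welfare of any assignment for the realized types. Both are random variables; we stress that the budget caps are applied before taking expectations. For a game with $\E[\OPT]>0$ and set of equilibria $\eq(\calG(M))$, the {\em liquid price of anarchy} and the {\em liquid price of stability} are
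$$\lpoa(\calG(M))=\frac{\E[\OPT]}{\inf_{\eq(\calG(M))}\E[\LW]} \qquad\text{and}\qquad \lpos(\calG(M))=\frac{\E[\OPT]}{\sup_{\eq(\calG(M))}\E[\LW]},$$
and both are infinite if there is no equilibrium. For fixed CTRs, $\lpoa(M)$ and $\lpos(M)$ are the suprema of these ratios over all games induced by $M$.

\section{Bounds on the liquid price of anarchy and stability}\label{sec:results}
We first prove the lower bounds (Theorems~\ref{thm:slots} and~\ref{thm:decay}) and then the upper bounds (Theorems~\ref{thm:upper} and~\ref{thm:truthful}). For the former, we remove the mechanism from the picture. A {\em list} is a total order on the pairs $(i,\tau)$, where $i$ is a player and $\tau$ is one of her possible types. Once the types are drawn, exactly one pair per player is realized, and the list assigns the positions to the players in the order of their realized pairs.

\begin{lemma}\label{lem:lists}
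Fix a prior under which every list has expected liquid welfare at most $W$. Then, $\E[\LW]\leq rW$ for every $r$-bid greedy mechanism and every strategy profile.
\end{lemma}

\begin{proof}
Let $\rho_a(i)$ be the rank of player $i$ in ranking $a$. If $i$ receives her position through ranking $a$, then everybody ahead of her in this ranking has already been assigned, and so $\rho_a(i)\leq\sigma_i$. Hence,
$$\LW\leq\sum_{a=1}^r\sum_iw_i(\rho_a(i)).$$
We may assume that, after seeing the seed, each player draws a bid vector for each of her possible types, independently of the realized types. Condition on the seed and on these draws. Then, ranking $a$ is the assignment of a fixed list, namely the one that sorts the pairs by their $a$-th bids and then by the tie-breaking order. So, each of the $r$ inner sums has conditional expectation at most $W$.
\end{proof}

Our first bound uses very steep CTRs. Its proof shows that it already hurts not to know how many competitors are present.

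\begin{theorem}\label{thm:slots}
For every $s\geq 1$ and $\varepsilon>0$, there are a number of players $n$, CTRs with $s$ slots, and a prior such that, for every $r$-bid greedy mechanism and every strategy profile,
$$\E[\OPT]\geq\frac{H_s-\varepsilon}{r}\,\E[\LW].$$
\end{theorem}

\begin{proof}
Let $k$ be large, let $\eta>0$ be small, and set $n=sk$ and $\alpha_j=\eta^j$ for $j\leq s$. For every $d\in[s]$, there are $k$ players of {\em depth} $d$. A player is either inactive, with zero value and budget, or active. An active player of depth $d$ has budget $1/d$ and value $1/(d\alpha_d)$. Her liquid value is $1/d$ for the first $d$ positions and at most $\eta$ for the others. Let $q_0=(\ln k)/k$ and $Z=\ln(1/q_0)$. The prior draws a hidden $q\in[q_0,1]$ with density $1/(qZ)$, and then makes each player active independently with probability $q$.

For each $d$, some player of depth $d$ is active with probability at least $1-(1-q_0)^k\geq 1-1/k$, and she can be given position $d$. Therefore, $\E[\OPT]\geq(1-1/k)H_s$.

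Now, fix a list and number the players in the order of their active pairs. If player $t$ has depth $d$, then she is active and gets one of the first $d$ positions only if fewer than $d$ of the players $1,\dots,t-1$ are active. This happens with probability at most
$$\int_{q_0}^1q\sum_{a=0}^{\min\{d,t\}-1}\binom{t-1}{a}q^a(1-q)^{t-1-a}\,\frac{\mathrm{d}q}{qZ}\leq\frac{d}{tZ},$$
because $\int_0^1\binom{t-1}{a}q^a(1-q)^{t-1-a}\,\mathrm{d}q=1/t$. Her liquid value in this event is $1/d$. The players who are placed below their depth contribute at most $s\eta$ in total. So, the list has expected liquid welfare at most $H_n/Z+s\eta$, which tends to $1$ as $k\to\infty$ and $\eta\to 0$. The theorem follows by Lemma~\ref{lem:lists}.
\end{proof}

In particular, since $H_4>2$, no mechanism that sorts scalar bids retains the factor $2$ of~\cite{V18} for all CTRs with four slots.

This argument breaks down when the CTRs decay slowly, since a player who is pushed below her depth then keeps much of her liquid value. We need a construction with two parameters instead. Informally, the types will form a two-dimensional grid, and the optimum will benefit equally from all grid points. A list traces a monotone curve through the grid, and it can only benefit from the points that are close to this curve. We make no attempt to optimize the constant.

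\begin{theorem}\label{thm:decay}
There is an absolute constant $C>0$ with the following property. Let $\beta\in(0,1]$, and consider any positive CTRs for which $j^\beta\alpha_j$ is non-increasing in $j$. Then, there is a prior such that, for every $r$-bid greedy mechanism and every strategy profile,
$$\E[\OPT]\geq C\,\frac{\beta^2\log n}{r}\,\E[\LW].$$
\end{theorem}

\begin{proof}
Let $g=\lceil 4/\beta\rceil$, so that $4\leq g\leq 5/\beta$, and let $L=\lfloor\log n/(3g)\rfloor$. If $L=0$, then $\beta^2\log n<15$ and the claim follows from $\OPT\geq\LW$. So, assume that $L\geq 1$, which implies that $L\geq\log n/(6g)$.

\paragraph{The prior.} For $k\in\{0,\dots,gL-1\}$ and $h\in[L]$, type $\tau=(k,h)$ has budget $c_\tau=2^{gh-k}$ and value $c_\tau/\alpha_{2^{k+1}}$. Its liquid value is $c_\tau$ for the first $2^{k+1}$ positions. By the assumption on the CTRs, its liquid value $w_\tau(\ell)$ for any position $\ell$ satisfies
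\begin{align}\label{eq:decay}
w_\tau(\ell)\leq c_\tau\left(2^{k+1}/\ell\right)^\theta\qquad\text{for every }\theta\in[0,\beta].
\end{align}
The prior draws a hidden state $m\in[L]$ with probability $2^{-gm}/Z$, where $Z=\sum_{m=1}^L2^{-gm}$. Given $m$, the players are independent, and each of them has type $\tau=(k,h)$ with probability $N_m(\tau)/n$, where
$$N_m(\tau)=2^k\left(2^{(g+1)(m-h)}+2^{(g+2)(m-h)}\right).$$
With the remaining probability she is inactive, with zero value and budget. This is well defined, since $\sum_\tau N_m(\tau)\leq 2^{gL}\cdot 4\cdot 2^{(g+2)(L-1)}\leq 2^{3gL}\leq n$.

\paragraph{The optimum.} In state $m$, the number of players of type $(k,m)$ has mean $\mu=2^{k+1}\geq 2$ and variance at most $\mu$. By Cantelli's inequality, it is smaller than $2^k$ with probability at most $\mu/(\mu+\mu^2/4)\leq 2/3$. Otherwise, these players can fill the positions $2^k+1,\dots,2^{k+1}$, for a total liquid value of $2^{gm}$. These sets of positions are disjoint for different $k$, and so
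\begin{align}\label{eq:opt}
\E[\OPT]\geq\sum_{m=1}^L\frac{2^{-gm}}{Z}\cdot gL\cdot\frac{2^{gm}}{3}=\frac{gL^2}{3Z}.
\end{align}

\paragraph{The contribution of a pair.} Fix a list. We ignore the inactive pairs, which contribute nothing and can only push other players down. Give type $\tau=(k,h)$ the coordinates
$$x_\tau=k-(g+1)h\qquad\text{and}\qquad y_\tau=k-(g+2)h,$$
so that $N_m(\tau)=2^{(g+1)m}2^{x_\tau}+2^{(g+2)m}2^{y_\tau}$. For a pair $e=(i,\tau)$ with $\tau=(k,h)$, define
$$X(e)=\frac1n\sum_{(i',\tau')\preceq e}2^{x_{\tau'}},\qquad Y(e)=\frac1n\sum_{(i',\tau')\preceq e}2^{y_{\tau'}},\qquad \kappa(e)=\max\left\{\frac{X(e)}{2^{x_\tau}},\frac{Y(e)}{2^{y_\tau}}\right\},$$
where the sums range over the pairs of the list up to and including $e$. In state $m$, the expected number of these pairs that are realized is $\Lambda_m(e)=2^{(g+1)m}X(e)+2^{(g+2)m}Y(e)$. Writing $z=m-h$, we have
\begin{align}\label{eq:load}
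\frac{\Lambda_m(e)}{2^k}=2^{(g+1)z}\frac{X(e)}{2^{x_\tau}}+2^{(g+2)z}\frac{Y(e)}{2^{y_\tau}}\geq
\begin{cases}
\kappa(e)\,2^{gz} & \text{if } z\geq 0,\\
\kappa(e)\,2^{2gz} & \text{if } z<0.
\end{cases}
\end{align}

Condition on the state $m$ and on $e$ being realized. The position of player $i$ is at least $1+S$, where $S$ counts the other players whose realized pairs precede $e$. This is a sum of independent Bernoulli variables. Its mean $\nu$ is at least $\Lambda_m(e)-1$, because the pairs of player $i$ contribute at most $1$ to $\Lambda_m(e)$. Hence,
$$\E\left[\frac{1}{1+S}\right]=\int_0^1\E[t^S]\,\mathrm{d}t\leq\int_0^1\exp(-\nu(1-t))\,\mathrm{d}t\leq\min\left\{1,\frac1\nu\right\}\leq\frac{2}{1+\nu}\leq\frac{2}{\Lambda_m(e)}.$$
By (\ref{eq:decay}) and Jensen's inequality, the conditional expected liquid value of player $i$ is at most $4c_\tau(2^k/\Lambda_m(e))^\theta$, for any $\theta\in[0,\beta]$. We use $\theta=3/g$ when $z\geq 0$, and $\theta=1/(4g)$ when $z<0$.

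The event on which we conditioned has probability $2^{-gm}N_m(\tau)/(nZ)$, and $2^{-gm}N_m(\tau)c_\tau=2^z+4^z$. Summing over the states and using (\ref{eq:load}), the contribution of $e$ to the expected liquid welfare of the list is at most
\begin{align}\nonumber
&\frac{4}{nZ}\left(\kappa(e)^{-3/g}\sum_{z\geq 0}(2^z+4^z)\,8^{-z}+\kappa(e)^{-1/(4g)}\sum_{z<0}(2^z+4^z)\,2^{-z/2}\right)\\\label{eq:pair}
&\qquad\leq\frac{16}{nZ}\left(\kappa(e)^{-3/g}+\kappa(e)^{-1/(4g)}\right).
\end{align}

\paragraph{Summing over the pairs.} We claim that, for every $\theta\in[1/(4g),3/4]$,
\begin{align}\label{eq:count}
\sum_e\kappa(e)^{-\theta}\leq 320\,g^2Ln.
\end{align}
Partition the types into {\em diagonals} according to the integer $x_\tau+y_\tau=2k-(2g+3)h$. There are at most $(4g+3)L\leq 5gL$ diagonals. Since the coordinates determine the type, the types on one diagonal have distinct $x$-coordinates.

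Fix a diagonal and an index $\ell\in[n]$. Every type $\tau$ appears in exactly $n$ pairs; let $e_\tau$ be the $\ell$-th of them in the list. Number the types of the diagonal as $\tau_0,\tau_1,\dots$ in the order in which the pairs $e_\tau$ appear, and consider $\tau=\tau_p$. The $p+1$ integers $x_{\tau_0},\dots,x_{\tau_p}$ are distinct, so some $\tau'\in\{\tau_0,\dots,\tau_p\}$ has $|x_{\tau'}-x_\tau|\geq p/2$. As $\tau$ and $\tau'$ lie on the same diagonal, this means that
$$x_{\tau'}\geq x_\tau+p/2\qquad\text{or}\qquad y_{\tau'}\geq y_\tau+p/2.$$
At least $\ell$ pairs of type $\tau'$ appear up to and including $e_\tau$. Thus, $X(e_\tau)\geq\frac{\ell}{n}2^{x_{\tau'}}$ and $Y(e_\tau)\geq\frac{\ell}{n}2^{y_{\tau'}}$, and in both cases $\kappa(e_\tau)\geq\frac{\ell}{n}2^{p/2}$. Every pair corresponds to exactly one choice of a diagonal, of $\ell$ and of $p$. Therefore,
$$\sum_e\kappa(e)^{-\theta}\leq 5gL\cdot\sum_{\ell=1}^n\left(\frac{\ell}{n}\right)^{-\theta}\cdot\sum_{p\geq 0}2^{-\theta p/2}\leq 5gL\cdot\frac{n}{1-\theta}\cdot\frac{4}{\theta}\leq 5gL\cdot 4n\cdot 16g,$$
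where we used that $1-2^{-t}\geq t/2$ for $t\in[0,1]$. This proves (\ref{eq:count}).

By (\ref{eq:pair}) and (\ref{eq:count}), every list has expected liquid welfare at most $W=10240\,g^2L/Z$. By (\ref{eq:opt}), we have $\E[\OPT]/W\geq L/(30720\,g)$. Since $L/g\geq\log n/(6g^2)\geq\beta^2\log n/150$, the theorem follows by Lemma~\ref{lem:lists}.
\end{proof}

For the upper bounds, we use a coarse version of EGFP. A {\em block auction} is specified by thresholds $0=j_0<j_1<\dots<j_{r'}\leq n$ with $1\leq r'\leq r$, and uses only the first $r'$ bids. Block $a$ consists of the positions $j_{a-1}+1,\dots,j_a$. It is filled according to ranking $a$, and every player who is placed in it pays her $a$-th bid (in total, not per click). The positions after $j_{r'}$ are filled according to ranking $r'$, for free.

Block auctions always have equilibria. Indeed, the zero vector is admissible. Also, an admissible vector has $b_{i,a}\leq c_i$ for all $a\leq r'$, since the other players might outbid $i$ in the first $a-1$ rankings and bid zero in ranking $a$. So, the game is finite and Nash's theorem applies.

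The next lemma builds on the familiar deviation to half of the value~\cite{CKK+15}. With budgets, a player who lowers a bid may lose far more utility than her liquid value. We therefore only ever raise bids. Let $\lambda_\ell$ denote the liquid value of the player who gets position $\ell$, so that $\LW=\sum_\ell\lambda_\ell$.

\begin{lemma}\label{lem:block}
For every equilibrium of a block auction (under the no-over assumption), there are random variables $w_1',\dots,w_n'\geq 0$ with $\sum_i\E[w_i']\leq 2\,\E[\LW]$ such that, for every player $i$, every block $a$ and every position $\ell$ in block $a$,
$$w_i'\geq w_i(\ell)\qquad\text{or}\qquad\lambda_\ell\geq w_i(j_a)/3.$$
\end{lemma}

\begin{proof}
Fix a player $i$. By the choice of $\delta$, for every $a$ there is a multiple $f_a$ of $\delta$ in $[w_i(j_a)/3,w_i(j_a)/2]$. Consider the deviation in which $i$ draws her equilibrium bid vector $\bb_i$ and submits $b_{i,a}'=\max\{b_{i,a},f_a\}$ for every $a$. Let $\sigma_i$ and $\sigma_i'$ be her positions before and after the deviation, against the same bids of the others, and set $w_i'=w_i(\sigma_i')$.

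A player who is ahead of $i$ in some ranking after the deviation is also ahead of her before it. By induction, the positions $1,\dots,\sigma_i'-1$ go to the same players in both runs, and so $\sigma_i'\leq\sigma_i$. Let $a$ be the ranking that is used for position $\sigma_i'$. If $b_{i,a}'=b_{i,a}$, then player $i$ has the same position and payment in both runs. Otherwise, either position $\sigma_i'$ is free, or it lies in block $a$ and she pays $f_a\leq w_i(j_a)/2\leq w_i'/2$. This holds for all bids of the others, so the deviation is admissible.

The utility of player $i$ changes by at least $w_i'/2-w_i(\sigma_i)$. When $b_{i,a}'=b_{i,a}$, this is because the change is zero and $w_i'=w_i(\sigma_i)$. Otherwise, by (\ref{eq:basic}), the change is at least
$$(\alpha_{\sigma_i'}-\alpha_{\sigma_i})v_i-w_i'/2\geq w_i'/2-w_i(\sigma_i).$$
The equilibrium condition now yields $\E[w_i']\leq 2\,\E[w_i(\sigma_i)]$, and we sum over all players.

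Finally, let $\ell$ be a position in any block $a$. If $\sigma_i'\leq\ell$, then $w_i'\geq w_i(\ell)$. Otherwise, position $\ell$ goes to the same player in both runs, and her $a$-th bid is at least $b_{i,a}'\geq w_i(j_a)/3$. She pays this bid, so $\lambda_\ell\geq w_i(j_a)/3$ by the no-over assumption.
\end{proof}

We choose the thresholds by the classify-and-randomly-select method from online algorithms~\cite{ABFR94}. The point is to make the classes large. When the CTRs decay slowly, one ranking can serve a class within which the CTRs vary by a factor of about $2^{1/\beta}$, and this is what produces the square of $\beta$.

\begin{theorem}\label{thm:upper}
Let $r\geq 1$. Under the no-over assumption, the following bounds are attained by $r$-bid greedy mechanisms $M$ that announce a random block auction and do not depend on the prior.
\begin{itemize}
\item[(a)] For all CTRs, $\lpoa(M)\leq 8\max\{1,\lceil\log n\rceil/r\}$.
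\item[(b)] If $\beta\in(0,1]$, the CTRs are positive and $j^\beta\alpha_j$ is non-decreasing in $j$, then $\lpoa(M)\leq 4+32\max\{1,\lceil\beta^2\log n\rceil/r\}$.
\end{itemize}
\end{theorem}

\begin{proof}
In both cases, we define $T$ disjoint classes of positions, each with its own threshold. The mechanism selects $\min\{r,T\}$ of the classes uniformly at random, and runs the block auction with their thresholds. The selection is announced and is independent of the types, so Lemma~\ref{lem:block} applies conditionally on it.

For every type profile, fix an optimal assignment. Let $i(j)$ be the player to whom it gives position $j$, and let $w_j^*=w_{i(j)}(j)$. Let $U$ be the union of all classes and $U'$ the union of the selected ones. Then,
\begin{align}\label{eq:select}
\E\Big[\sum_{j\in U}w_j^*\Big]=\max\{1,T/r\}\cdot\E\Big[\sum_{j\in U'}w_j^*\Big].
\end{align}

\paragraph{Arbitrary CTRs.} Let $T=\lceil\log n\rceil$. For $t\in\{0,\dots,T-1\}$, class $t$ consists of the positions $j$ with $2^{t-1}<\lceil j/2\rceil\leq 2^t$, and its threshold is $2^t$. These classes cover all positions. Suppose that $j$ belongs to a selected class $t$. Then, position $\ell=\lceil j/2\rceil$ lies in the block that ends at $2^t$, and $\ell\leq 2^t\leq j$. Lemma~\ref{lem:block} gives
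$$w_j^*\leq w_{i(j)}'+3\lambda_{\lceil j/2\rceil}.$$
Every position equals $\lceil j/2\rceil$ for at most two values of $j$. So, $\E[\sum_{j\in U'}w_j^*]\leq(2+6)\,\E[\LW]$, and (a) follows by (\ref{eq:select}).

\paragraph{Slowly decaying CTRs.} By (\ref{eq:basic}) and the assumption on the CTRs,
\begin{align}\label{eq:slow}
w_{i(j)}(\ell)\geq(j/\ell)^\beta\,w_j^*\qquad\text{for }\ell\geq j.
\end{align}
Let $Q=2^{\lceil 1/\beta\rceil}$ and $P=2^{\lceil 1/\beta^2\rceil}$, and observe that $Q^\beta\leq 4$ and $P^\beta\leq 2Q$. Let $J=\lfloor n/Q\rfloor$. If $j>J$, then $n<jQ$, and by (\ref{eq:slow}) player $i(j)$ has liquid value at least $w_j^*/4$ for every position. Hence,
\begin{align}\label{eq:tail}
\sum_{j>J}w_j^*\leq 4\,\LW.
\end{align}
If $J=0$, any block auction will do. Otherwise, set $n_0=0$ and $n_t=\min\{P^t,J\}$ for $t\geq 1$, and let $T$ be the smallest index with $n_T=J$; note that $T\leq\lceil\beta^2\log n\rceil$. For $t\in[T]$, class $t$ consists of the positions $n_{t-1}+1,\dots,n_t$, and its threshold is $Qn_t\leq n$.

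Suppose that $j$ belongs to a selected class $t$, so that $n_t\leq Pj$. The $Q$ positions of the set $I_j=\{(j-1)Q+1,\dots,jQ\}$ all lie in the block that ends at $Qn_t$. By (\ref{eq:slow}), we have
$$w_{i(j)}(\ell)\geq\frac{w_j^*}{4}\quad\text{for all }\ell\in I_j,\qquad\text{and}\qquad w_{i(j)}(Qn_t)\geq\frac{w_j^*}{(QP)^\beta}\geq\frac{w_j^*}{8Q}.$$
By Lemma~\ref{lem:block}, either $w_{i(j)}'\geq w_j^*/4$, or $\lambda_\ell\geq w_j^*/(24Q)$ for all $\ell\in I_j$. In both cases,
$$w_j^*\leq 4w_{i(j)}'+24\sum_{\ell\in I_j}\lambda_\ell.$$
The sets $I_j$ are disjoint. So, $\E[\sum_{j\in U'}w_j^*]\leq(8+24)\,\E[\LW]$, and (b) follows by (\ref{eq:select}) and (\ref{eq:tail}).
\end{proof}

Since $1\leq\lpos(M)\leq\lpoa(M)$, Theorems~\ref{thm:decay} and~\ref{thm:upper} give our main result. For $\beta>1$, we apply Theorem~\ref{thm:decay} with exponent $1$, together with Theorem~\ref{thm:upper}(a).

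\begin{corollary}
Let $\beta>0$ and $\alpha_j=j^{-\beta}$. Under the no-over assumption, the infimum of $\lpoa(M)$ and the infimum of $\lpos(M)$ over all $r$-bid greedy mechanisms $M$ are both
$$\Theta\left(1+\frac{\min\{1,\beta\}^2\log n}{r}\right),$$
with constants that do not depend on $n$, $r$ or $\beta$. For worst-case CTRs, both are $\Theta(1+\log n/r)$.
\end{corollary}

Thus, for power-law CTRs, one bid yields a constant guarantee if and only if $\alpha_1/\alpha_n=2^{O(\sqrt{\log n})}$. At the other end, with $r=\lceil\log n\rceil$ bids the mechanism of Theorem~\ref{thm:upper}(a) is deterministic and has liquid price of anarchy at most $8$ for all CTRs.

Finally, suppose that the mechanism may {\em withhold clicks}, that is, give the player in position $j$ any CTR up to $\alpha_j$. This can only decrease the liquid values, so Theorems~\ref{thm:slots} and~\ref{thm:decay} continue to hold. For one bid, Theorem~\ref{thm:slots} is then matched in dominant strategies, up to a factor that tends to $1/\ln 2\approx 1.44$ as $s$ grows. Here, the bids are real numbers and the no-over assumption is not imposed.

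\begin{theorem}\label{thm:truthful}
For all CTRs with $s$ slots, there is a randomized one-bid greedy mechanism that withholds clicks, in which every player has a dominant bid for every seed. These bids give non-negative utility and satisfy $\OPT\leq(\lfloor\log s\rfloor+1)\,\E[\LW]$ for every type profile.
\end{theorem}

\begin{proof}
The mechanism announces a uniformly random power of two $j\in[s]$. The $j$ highest bidders all receive CTR $\alpha_j$ and pay the $(j+1)$-th highest bid (or zero if $j=n$). The others receive no clicks and pay nothing. Player $i$ faces a price that does not depend on her own bid, and winning gives her non-negative utility exactly when this price is at most $w_i(j)$. So, bidding $w_i(j)$ is dominant. With these bids, the liquid welfare is the sum of the $j$ largest numbers $w_i(j)$. This is at least the contribution of the positions $j,\dots,\min\{2j-1,n\}$ to $\OPT$. As $j$ ranges over its $\lfloor\log s\rfloor+1$ values, these positions cover all slots.
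\end{proof}

\section{Possible extensions}\label{sec:open}
We determined, up to absolute constants, how the liquid welfare guarantee of greedy position mechanisms depends on the number of bids, for worst-case and for power-law CTRs. Our lower bounds use types that are independent given one hidden parameter, and some correlation is unavoidable in bounds that hold for all strategies. To see this, suppose that the types are independent. Using the standard sampling idea (see~\cite{ST13}), let each player sample types for the others and compute her optimal position $j$ in the resulting profile. She then bids $n+1-j$ with probability $1/2$, and zero otherwise. In expectation, at most $j/2$ other players bid at least $n+1-j$. By Markov's inequality, she gets one of the first $j$ positions with probability at least $1/4$, and so $\E[\LW]\geq\E[\OPT]/4$. These strategies need not form an equilibrium, and we have not determined the best equilibrium guarantee with $r$ bids for independent types.

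Several other questions remain. Can the bounds of Theorem~\ref{thm:upper} be attained without the no-over assumption? Is there a simple parameter of an arbitrary CTR vector that takes the place of $\beta^2\log n$? For $s$ slots and one bid, where between $H_s$ and $\lfloor\log s\rfloor+1$ does the best ratio lie? Finally, our lower bounds rely on capping the value of a player in every outcome. It would be interesting to know how many rankings are needed when the cap is applied to her expected value instead.

\end{document}
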